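\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\lev}{L\'evy }

\title{Diminishing returns to the decision rate in L\'evy bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the optimal value of a \lev bandit depends on the rate $\lambda$ of the Poisson times at which the active arm can be changed. The running rewards are continuous, strictly increasing and integrable, and their ranges overlap. We show that the value is concave in $\lambda$ at every initial state if and only if the Gittins index policy does not depend on $\lambda$. This covers any number of identical arms. With two arms the marginal value is then completely monotone, while with three or more it need not even be convex. Suppose that all arms are spectrally positive, or that one arm has unbounded variation and the rewards are bounded with bounded, continuous, positive derivatives. Then the condition holds exactly when the arms are affine copies of one another.
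\\
\noindent \small{AMS 2020 Subject Classifications: 60G51, 93E20, 90B36 \\
\textbf{Keywords:} multi-armed bandits, Gittins index, \lev processes, Poisson observations, complete monotonicity}
\end{abstract}

\maketitle

\section{Introduction}

In a multi-armed bandit, a decision maker divides her time among $J$ independent projects, called \emph{arms}. Only the active arm moves and pays, and she seeks to maximize the expected discounted payments. By the theorem of Gittins and Jones \cite{GJ}, each arm carries an index, computed from that arm alone, and it is optimal to activate an arm whose index is largest. Kaspi and Mandelbaum \cite{KM95} solved the continuous-time problem for \lev arms with increasing rewards, where the index is given by a Wiener--Hopf factor.

P\'erez and Yamazaki \cite{PY} proposed a version in which the active arm can be changed only at the arrival times of a Poisson process with rate $\lambda$. They computed the index of spectrally one-sided arms and found its limits as $\lambda\to0$ and $\lambda\to\infty$. Noba, P\'erez, Yamazaki and Zhang \cite{NPYZ} then verified the optimality of the index policy and characterized the index for general \lev arms and renewal decision times. Under moment and regularity conditions, they also showed that the index associated with a fixed reward function increases to its classical counterpart as $\lambda\to\infty$, and they bounded the speed of convergence.

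In this paper, we ask whether the returns to the decision rate are diminishing: is the optimal value $v_\lambda$ a concave function of $\lambda$? The question arises as soon as decision opportunities have to be paid for. There are two reasons to doubt a positive answer. The first is that $v_\lambda$ is a maximum over policies, and a change of maximizer tends to create convexity. The second is that decision opportunities can be complements even when the policy is fixed. For instance, a unit payment that can be collected only after two successive opportunities is worth $(\lambda/(q+\lambda))^2$ at discount rate $q$, and this is convex near zero.

Our main result, Theorem \ref{thm_main}, says that for \lev bandits the first effect is the only obstacle, and that it is fatal whenever it is present. We work with running rewards under the assumptions of \cite{PY}, and allow arbitrary \lev processes. The value is concave in $\lambda$ at every initial state if and only if the index policy does not depend on $\lambda$. Otherwise, every interval of rates contains a convex kink of the value at some state. In particular, any number of identical arms have diminishing returns from every initial state. For two arms, concavity at every state improves automatically to complete monotonicity of $\partial v_\lambda/\partial\lambda$. This improvement fails for each $J\geq3$. Theorem \ref{thm_rigid} shows, for two classes of arms, that diminishing returns force the arms to be affine copies of each other.

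Optimal stopping at Poisson times goes back to Dupuis and Wang \cite{DW}, who also examined the limit of large rates. Hobson \cite{Hobson} studied the shape of the value of such problems as a function of the state. In economics, Radner and Stiglitz \cite{RS} observed that the value of information can fail to be concave. To our knowledge, the curvature of the value of a bandit in the decision rate has not been studied. Our starting points are Whittle's formula for the value \cite{Whittle} and the decomposition of Poisson-sampled extrema due to Albrecher and Ivanovs \cite{AI} and Boxma and Mandjes \cite{BM}. The main new step is an exact decomposition of the loss caused by Poissonian decisions (Proposition \ref{prop_loss}), whose terms are shown to be convex by means of the descending ladder process.

The paper proceeds as follows. Section \ref{sec_prelim} recalls the model and the fluctuation identities that we use. Section \ref{sec_single} establishes complete monotonicity properties of a single arm, and Section \ref{sec_concave} proves the main theorem. Section \ref{sec_explicit} turns its condition into explicit criteria and gives examples. Section \ref{sec_conclusion} lists some open questions.

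\section{Preliminaries}\label{sec_prelim}

\subsection{\lev bandits with Poissonian decision times}

Fix a discount rate $q>0$ and a set of arms $\J:=\{1,\ldots,J\}$ with $J\geq2$. Arm $j$ consists of a real-valued \lev process $X^j$ started at zero and a reward function $r^j:\R\to\R$. Its state after $t$ units of activity is $x_j+X^j(t)$. Let $T_0:=0$, and let $T_1<T_2<\cdots$ be the arrival times of a Poisson process with rate $\lambda>0$. All these processes are independent.

At each $T_n$, a policy $\pi$ uses the observations made so far to select an arm, which stays active until $T_{n+1}$. If $S^\pi_j(t)$ is the time given to arm $j$ up to $t$, the value at $\x=(x_1,\ldots,x_J)$ is
\[
v_\lambda(\x):=\sup_\pi\E\Big[\sum_{j\in\J}\int_0^\infty e^{-qt}\,r^j\big(x_j+X^j(S_j^\pi(t))\big)\,\diff S_j^\pi(t)\Big].
\]
This is Problem 2 of \cite{PY}. It is the natural setting for our question, because $\lambda$ restricts the policies without changing the objective. The following is in force throughout.

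\begin{assump}\label{assump}
\begin{enumerate}
\item Each $r^j$ is continuous and strictly increasing.
\item $\E\big[\int_0^\infty e^{-qt}|r^j(x+X^j(t))|\diff t\big]<\infty$ for all $j\in\J$ and $x\in\R$.
\item The open intervals $\I_j:=r^j(\R)$ have a nonempty intersection $\I$.
\end{enumerate}
\end{assump}

Conditions (1) and (2) are those of \cite{PY}. Condition (3) only removes redundant arms. If it fails, two of the intervals are disjoint, and the arm with the lower one is never used.

We always write
\[
p:=q+\lambda,
\]
and a dot denotes differentiation in $\lambda$. The label $j$ is omitted when a single arm is considered.

A finite function on $(0,\infty)$ is \emph{completely monotone} (CM) if it is the Laplace transform of a positive measure on $[0,\infty)$. Such functions are nonnegative, nonincreasing, convex and real analytic. Products, mixtures and pointwise limits of CM functions are CM whenever they are finite; see \cite[Chapter 1]{SSV}.

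\subsection{Review of fluctuation theory}

Let $\overline X$ and $\underline X$ be the running supremum and infimum of $X$. Let $\ee_p$ be an independent exponential time with rate $p$, and let $\oplus$ denote a sum of independent random variables. The Wiener--Hopf factorization \cite[Chapter VI]{Be} states that
\begin{equation}\label{WH}
X(\ee_p)\overset{d}{=}\overline X(\ee_p)\oplus\underline X(\ee_p),\qquad
\E\big[e^{\theta\underline X(\ee_p)}\big]=\frac{\widehat\kappa(p,0)}{\widehat\kappa(p,\theta)},\quad\theta\geq0.
\end{equation}
Here $\widehat\kappa$ is the Laplace exponent of the descending ladder process, a possibly killed bivariate subordinator. Put $\tau_a^-:=\inf\{t>0:X(t)<a\}$. When $\tau_0^->0$ a.s., as for compound Poisson and nondecreasing processes, the strong Markov property allows us to take
\[
\widehat\kappa(p,\theta)=1-\E\big[e^{-p\tau_0^-+\theta X(\tau_0^-)};\,\tau_0^-<\infty\big].
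\]

Let $U(\diff t,\diff h)$ be the potential measure of the ladder process, $\nu(\diff t,\diff h)$ its \lev measure, and $\mathtt d$ the drift of its height component. Define $k(p):=\widehat\kappa(p,0)$ and the following measures on $[0,\infty)$:
\begin{equation}\label{U_eta}
U_p(\diff h):=\int_{t\geq0}e^{-pt}U(\diff t,\diff h),\qquad
\eta_p(\diff h):=\mathtt d\,\delta_0(\diff h)+\Big(\int_{t\geq0}e^{-pt}\nu(\diff t,(h,\infty))\Big)\diff h.
\end{equation}
Both are Laplace transforms in $p$ of positive measures, and for $\theta>0$,
\begin{equation}\label{ladder}
\int e^{-\theta h}U_p(\diff h)=\frac1{\widehat\kappa(p,\theta)},\qquad
\int e^{-\theta h}\eta_p(\diff h)=\frac{\widehat\kappa(p,\theta)-k(p)}{\theta}.
\end{equation}
In particular, $-\underline X(\ee_p)$ has law $k(p)U_p$. The function $k$ is positive, nondecreasing and concave on $(0,\infty)$, and $1/k$ is CM.

Finally, let $\overline M_\lambda$ and $\underline M_\lambda$ be the maximum and minimum of $\{X(T_n):n\geq0,\ T_n\leq\ee_q\}$. By \cite[Theorem 2]{BM}, which is implicit in \cite{AI},
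\begin{equation}\label{decomp}
\overline X(\ee_q)\overset{d}{=}\overline M_\lambda\oplus\overline X(\ee_p),\qquad
\underline X(\ee_q)\overset{d}{=}\underline M_\lambda\oplus\underline X(\ee_p).
\end{equation}

\begin{lemma}\label{lem_int}
Let $\lambda>0$, and let $W$ be the independent sum of some of the four variables $\overline X(\ee_q)$, $\underline X(\ee_q)$, $\overline X(\ee_p)$, $\underline X(\ee_p)$. Then $\E|r(x+W)|<\infty$ for all $x\in\R$.
\end{lemma}

\begin{proof}
The sum of all four has the law of $X(\ee_q\oplus\ee_p)$. The density of $\ee_q\oplus\ee_p$ is at most $(pq/\lambda)e^{-qt}$, so Assumption \ref{assump}(2) settles this case. In general, let $W'$ be the sum of the remaining variables, and choose $K$ with $\p(|W'|\leq K)>0$. This event is independent of $W$, and on it
\[
|r(x+W)|\leq|r(x-K+W+W')|+|r(x+K+W+W')|.\qedhere
\]
\end{proof}

\subsection{Gittins index and value function}

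Let $R(x):=p^{-1}\E[r(x+X(\ee_p))]$. As shown in \cite[Section 3]{PY}, the running reward may be replaced by a lump sum $R$ paid at each decision time, and the Gittins index is
\begin{equation}\label{ratio}
\Gamma(x)=\frac{\E\big[\sum_{n=0}^{\tau-1}e^{-qT_n}R(x+X(T_n))\big]}{\E\big[\sum_{n=0}^{\tau-1}e^{-qT_n}\big]},\qquad\tau:=\inf\{n\geq1:X(T_n)\leq0\}.
\end{equation}
Selecting an arm with the largest index is optimal \cite[Theorem 2.1]{NPYZ}. Moreover, $\Gamma(x)=\E[R(x+\overline M_\lambda)]$ by \cite[(3.1) and (4.4)]{NPYZ} and \eqref{decomp}.

As in \cite[Section 5]{PY}, we use the normalized index $G_\lambda:=p\,\Gamma$. By \eqref{WH} and \eqref{decomp},
\begin{equation}\label{index}
G_\lambda(x)=\E\big[G_\infty(x+\underline X(\ee_p))\big],\qquad\text{where }G_\infty(x):=\E\big[r(x+\overline X(\ee_q))\big]
\end{equation}
is the classical index of \cite{KM95}. The same formula with $\lambda=0$ defines $G_0(x)=\E[r(x+X(\ee_q))]$. By Lemma \ref{lem_int} and monotone convergence, $G_\lambda$ is an increasing homeomorphism from $\R$ onto $r(\R)$ for each $\lambda\in[0,\infty]$. Also,
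\begin{equation}\label{index_CM}
G_\infty(x)-G_\lambda(x)=\int_{(-\infty,x)}\E\big[e^{-p\tau^-_{y-x}}\big]\,\diff G_\infty(y).
\end{equation}
Hence $\lambda\mapsto G_\lambda(x)$ is continuous on $[0,\infty]$, and is nondecreasing, concave and real analytic on $(0,\infty)$.

For an arm started at $x$, put
\[
Z:=x+\underline X(\ee_q),\qquad Z_\lambda:=x+\underline M_\lambda,
\]
so that $Z\leq Z_\lambda\leq x$. In defining $Z^j$ and $Z_\lambda^j$, we give each arm its own exponential time and its own Poisson process. Variables belonging to different arms are thus independent. By Lemma \ref{lem_int}, $G_\lambda(Z)$ and $G_\lambda(Z_s)$ are integrable for all $\lambda\in(0,\infty]$ and $s>0$.

The next lemma is Whittle's formula \cite{Whittle} in our setting. We include the lower-envelope argument of \cite{Mandelbaum,Weber} for completeness.

\begin{lemma}\label{lem_value}
For $\lambda>0$ and $\x\in\R^J$, we have $q\,v_\lambda(\x)=\E\big[\max_{j\in\J}G^j_\lambda(Z^j_\lambda)\big]$.
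\end{lemma}

\begin{proof}
By lack of memory, we may give each arm its own Poisson clock, running only while the arm is active. Follow the index policy, breaking ties by label. The decisions split into blocks: an arm selected in state $y$ is kept until it is first observed at or below $y$, and then a new block begins. Let $\gamma_n$ be the index $\Gamma$ of the selected arm at the start of the block containing decision $n$. Applying \eqref{ratio} conditionally at the start of each block gives
\[
v_\lambda(\x)=\E\Big[\sum_{n\geq0}e^{-qT_n}\gamma_n\Big]=\frac pq\,\E[\gamma_N],\qquad N:=\max\{n:T_n\leq\ee_q\}.
\]
The sums converge absolutely by Assumption \ref{assump}(2).

Fix $\gamma\in\R$. Let $\sigma_j$ be the active time that arm $j$ needs until its index is first observed at or below $\gamma$. Such an arm is not selected while another has index above $\gamma$. Thus $\gamma_n\leq\gamma$ if and only if $T_n\geq\sum_j\sigma_j$, and
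\[
\p(\gamma_N\leq\gamma)=\prod_{j}\E[e^{-q\sigma_j}]=\prod_j\p\big(\Gamma^j(Z^j_\lambda)\leq\gamma\big).
\]
Therefore $p\gamma_N$ has the law of $\max_jG^j_\lambda(Z^j_\lambda)$.
\end{proof}

We compare $v_\lambda$ with its continuous-time counterpart, which we define by $q\,v_\infty(\x):=\E[\max_jG^j_\infty(Z^j)]$.

\section{Dependence of a single arm on the decision rate}\label{sec_single}

Fix an arm and its initial state $x$. The probability that the arm goes below $y$ before $\ee_q$ without being observed there is
\[
c(\lambda,y):=\p(Z<y)-\p(Z_\lambda<y),\qquad y\in\R.
\]
The next lemma shows that $\diff G_\lambda$ becomes CM after division by $k(p)$, while $c$ is CM even after multiplication by $k(p)$. The cancellation of these factors is the source of concavity.

\begin{lemma}\label{lem_factor}
\begin{enumerate}
\item There is a measurable function $u(\lambda,y)$, CM in $\lambda$ for each $y$, such that
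\[
\diff G_\lambda(y)=k(p)\,u(\lambda,y)\,\diff G_0(y),\qquad\lambda>0.
\]
\item For each $y\in\R$, the functions $\lambda\mapsto k(p)c(\lambda,y)$ and $\lambda\mapsto c(\lambda,y)$ are CM.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{index}, $G_\lambda(y)=k(p)\int G_\infty(y-h)U_p(\diff h)$. Hence
\[
\diff G_\lambda(y)=k(p)\int_{t\geq0}e^{-\lambda t}m(\diff t,\diff y),
\]
where $m$ is the image of $e^{-qt}U(\diff t,\diff h)\diff G_\infty(z)$ under $(t,h,z)\mapsto(t,z+h)$. The second marginal of $m$ is the $\sigma$-finite measure $\diff G_0/k(q)$. Disintegrating $m$ with respect to this marginal proves the claim.

(2) By \eqref{WH}, \eqref{ladder} and \eqref{decomp}, for $\theta>0$,
\[
\int_\R e^{\theta y}c(\lambda,y)\diff y=\frac{\E[e^{\theta Z_\lambda}]-\E[e^{\theta Z}]}{\theta}=\frac{\E[e^{\theta Z}]}{k(p)}\int e^{-\theta h}\eta_p(\diff h).
\]
By uniqueness of Laplace transforms, for every Borel function $\varphi:\R\to[0,\infty]$,
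\begin{equation}\label{c_formula}
k(p)\int_\R\varphi(y)c(\lambda,y)\diff y=\E\Big[\int\varphi(Z-h)\eta_p(\diff h)\Big].
\end{equation}
For $\varphi=\varepsilon^{-1}1_{(y-\varepsilon,y)}$, the right-hand side is CM by \eqref{U_eta}. Since $c(\lambda,\cdot)$ is left-continuous, letting $\varepsilon\downarrow0$ shows that $k(p)c(\lambda,y)$ is CM. So is $c(\lambda,y)$, because $1/k$ is CM.
\end{proof}

\begin{lemma}\label{lem_jump}
Let $B=(b,\infty)$ or $B=[b,\infty)$ with $b\in\R$. Then the following function is CM:
\[
\ell_B(\lambda):=\E\big[G_\infty(Z)-G_\lambda(Z);\,Z\in B\big]-\int_Bc(\lambda,y)\,\diff G_\lambda(y).
\]
\end{lemma}

\begin{proof}
The integral equals $\E[G_\lambda(Z_\lambda\vee b)-G_\lambda(Z\vee b)]$, so both terms are finite. If $r$ is replaced by its moving average $\varepsilon^{-1}\int_0^\varepsilon r(\cdot+z)\diff z$, each $G_\lambda$ is replaced by its moving average. By dominated convergence, both terms are recovered as $\varepsilon\downarrow0$. We may therefore assume that $G_\infty$ is continuously differentiable.

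Let $\rho_p(y):=\int G_\infty'(y-z)U_p(\diff z)$, so that $\diff G_\lambda(y)=k(p)\rho_p(y)\diff y$. Formula \eqref{c_formula} with $\varphi=1_B\rho_p$ gives
\[
\int_Bc(\lambda,y)\,\diff G_\lambda(y)=\E\Big[\int1_B(Z-h)\rho_p(Z-h)\eta_p(\diff h)\Big].
\]
On the other hand, \eqref{WH} and \eqref{ladder} show that the measures $\p(-\underline X(\ee_p)>h)\diff h$ and $U_p*\eta_p$ on $[0,\infty)$ have the same Laplace transform. Hence, for every $y$,
\[
G_\infty(y)-G_\lambda(y)=\int_0^\infty G_\infty'(y-h)\,\p(-\underline X(\ee_p)>h)\diff h=\int\rho_p(y-h)\eta_p(\diff h).
\]
Since $Z-h\in B$ implies $Z\in B$, subtraction yields
\[
\ell_B(\lambda)=\E\Big[\iint1_{\{Z\in B,\ Z-h\notin B\}}\,G_\infty'(Z-h-z)\,U_p(\diff z)\,\eta_p(\diff h)\Big].
\]
The integrand is nonnegative and does not depend on $\lambda$. By \eqref{U_eta}, $\ell_B$ is CM.
\end{proof}

\section{Concavity of the value function}\label{sec_concave}

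Let
\[
\A_\lambda(\x):=\Big\{j\in\J:G^j_\lambda(x_j)=\max_{i\in\J}G^i_\lambda(x_i)\Big\}
\]
be the set of arms that the index policy may select. We say that the index policy is \emph{rate-independent} if, for every $\x\in\R^J$, the set $\A_\lambda(\x)$ is the same for all $\lambda\in(0,\infty)$.

\subsection{Rate-independent policies}

\begin{lemma}\label{lem_common}
Fix $\lambda_0\in(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item The index policy is rate-independent.
\item Whenever $\A_{\lambda_0}(\x)=\J$, we have $\A_\lambda(\x)=\J$ for all $\lambda\in(0,\infty)$.
\item Either all $X^j$ are nondecreasing, or $\I_j=\I$ for all $j$ and
\begin{equation}\label{g}
g_\lambda:=G^j_\lambda\circ(G^j_\infty)^{-1}:\I\to\I
\end{equation}
does not depend on $j$, for each $\lambda\in[0,\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (1) implies (2). Also (3) implies (1), because $g_\lambda$ is strictly increasing and because $G^j_\lambda=G^j_\infty$ when $X^j$ is nondecreasing.

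Assume (2). By continuity in $\lambda$, the maps $G^j_\lambda\circ(G^j_{\lambda_0})^{-1}$, $j\in\J$, agree on $\I$ for each $\lambda\in[0,\infty]$. If all $\I_j$ equal $\I$, this gives (3).

Otherwise, some endpoint $a$ of $\I$ belongs to one interval $\I_i$ and is an endpoint of another interval $\I_l$. The map $f_j:=G^j_\infty\circ(G^j_{\lambda_0})^{-1}$ is an increasing homeomorphism of $\I_j$. Hence $f_l(\gamma)\to a$ as $\gamma\to a$ within $\I$, and so $f_i(a)=a$. By \eqref{index} and strict monotonicity, $f_j$ can have a fixed point only if $X^j$ is nondecreasing, in which case $f_j$ is the identity. Thus $f_i$ is the identity. Every $f_j$ then fixes the points of $\I$, so every $X^j$ is nondecreasing.
\end{proof}

If all $X^j$ are nondecreasing, Lemma \ref{lem_value} shows that $v_\lambda(\x)$ is constant in $\lambda$. For the rest of this subsection we assume the second alternative in Lemma \ref{lem_common}(3), and we fix $\x$.

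Put $Y^j:=G^j_\infty(Z^j)$. For $\gamma\in\I$, let
\[
y_j:=(G^j_\infty)^{-1}(\gamma),\qquad F_j:=\p(Y^j<\gamma),\qquad c_j:=c^j(\lambda,y_j)\in[0,F_j],
\]
where the dependence on $\gamma$ and $\lambda$ is suppressed. Define
\begin{equation}\label{Q}
Q:=\prod_j(F_j-c_j)-\prod_jF_j+\sum_jc_j\prod_{i\neq j}F_i.
\end{equation}
We also need the random half-lines
\[
B_j:=\big\{y\in\R:G^j_\infty(y)>Y^i\text{ for all }i<j,\ \ G^j_\infty(y)\geq Y^i\text{ for all }i>j\big\}.
\]
The set $B_j$ is independent of $Z^j$. We have $Z^j\in B_j$ exactly when $j$ is the smallest label at which $Y^*:=\max_iY^i$ is attained.

\begin{proposition}\label{prop_loss}
For every $\lambda>0$,
\begin{equation}\label{loss}
q\big(v_\infty(\x)-v_\lambda(\x)\big)=\sum_{j\in\J}\E\big[\ell^j_{B_j}(\lambda)\big]+\int_\I Q\,\diff g_\lambda,
\end{equation}
and all terms are finite.
\end{proposition}

\begin{proof}
Let $Y^*_\lambda:=\max_jG^j_\infty(Z^j_\lambda)\geq Y^*$. By Lemma \ref{lem_value} and \eqref{g}, $qv_\lambda(\x)=\E[g_\lambda(Y^*_\lambda)]$. We have $\p(Y^*<\gamma)=\prod_jF_j$ and $\p(Y^*_\lambda<\gamma)=\prod_j(F_j-c_j)$. Therefore
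\[
qv_\lambda(\x)=\E[g_\lambda(Y^*)]+\int_\I\Big(\prod_jF_j-\prod_j(F_j-c_j)\Big)\diff g_\lambda.
\]
The quantities $\E[g_\lambda(Y^*)]$ and $\int c_j\diff g_\lambda=\E[G^j_\lambda(Z^j_\lambda)-G^j_\lambda(Z^j)]$ are finite. Since $qv_\infty(\x)=\E[Y^*]$, we obtain
\[
q\big(v_\infty(\x)-v_\lambda(\x)\big)=\E[Y^*-g_\lambda(Y^*)]-\sum_j\int_\I c_j\prod_{i\neq j}F_i\,\diff g_\lambda+\int_\I Q\,\diff g_\lambda.
\]
Splitting according to the label at which $Y^*$ is attained gives
\[
\E[Y^*-g_\lambda(Y^*)]=\sum_j\E\big[G^j_\infty(Z^j)-G^j_\lambda(Z^j);\,Z^j\in B_j\big].
\]
Since $\diff G^j_\lambda$ has no atoms, Fubini's theorem gives
\[
\int_\I c_j\prod_{i\neq j}F_i\,\diff g_\lambda=\E\Big[\int_{B_j}c^j(\lambda,y)\,\diff G^j_\lambda(y)\Big].
\]
Conditioning on $B_j$ now proves \eqref{loss}.
\end{proof}

\begin{proposition}\label{prop_convex}
The function $\lambda\mapsto v_\infty(\x)-v_\lambda(\x)$ is convex on $(0,\infty)$. If $J=2$, it is CM.
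\end{proposition}

\begin{proof}
The sum in \eqref{loss} is CM by Lemma \ref{lem_jump}, so only the integral needs attention. By Lemma \ref{lem_factor}(1), $k_j(p)u_j(\lambda,y_j)$ is a density of $\diff g_\lambda$ with respect to $\diff g_0$, for each $j$. For $\diff g_0$-almost every $\gamma$, these $J$ densities agree at all rational $\lambda>0$, and hence at all $\lambda>0$. Fix such a $\gamma$ and call the common density $w=w(\lambda)$. It suffices to show that $wQ$ is convex in $\lambda$, and CM when $J=2$.

By Lemma \ref{lem_factor}, for each $j$,
\[
w=k_ju_j,\qquad c_j=b_j/k_j,
\]
where $u_j$, $b_j$ and $c_j$ are CM and $k_j$ is positive and concave. If $J=2$, then $Q=c_1c_2$, and $wQ=u_1b_1c_2$ is CM.

For general $J$, put $D_j:=2\dot w\dot c_j+w\ddot c_j$. The function $wc_j=u_jb_j$ is convex, so $D_j\geq-\ddot wc_j$. Substituting $w=k_ju_j$ also gives
\[
D_j=2k_j\dot u_j\dot c_j+u_j\big(2\dot k_j\dot c_j+k_j\ddot c_j\big)=2k_j\dot u_j\dot c_j+u_j\big(\ddot b_j-\ddot k_jc_j\big)\geq0.
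\]
Writing $a^-:=\max(-a,0)$, we conclude that
\begin{equation}\label{D}
D_j\geq(\ddot w)^-c_j.
\end{equation}

Next, regard \eqref{Q} as a polynomial in $(c_1,\ldots,c_J)\in\prod_j[0,F_j]$, with partial derivatives $Q_j$ and $Q_{ij}$. The polynomial and its gradient vanish at the origin. Moreover $Q_{jj}=0$, and $Q_{ij}=\prod_{l\neq i,j}(F_l-c_l)\geq0$ for $i\neq j$. Thus each $Q_j$ is nonnegative and nondecreasing along rays from the origin. Integration along a ray gives
\begin{equation}\label{Q_bound}
0\leq Q\leq\sum_jc_jQ_j.
\end{equation}
All $\dot c_j$ are nonpositive. Hence \eqref{D} and \eqref{Q_bound} yield
\[
\frac{\diff^2}{\diff\lambda^2}(wQ)=\ddot wQ+\sum_jQ_jD_j+w\sum_{i\neq j}Q_{ij}\dot c_i\dot c_j\geq(\ddot w)^-\Big(\sum_jc_jQ_j-Q\Big)\geq0.\qedhere
\]
\end{proof}

\subsection{Kinks of the value function}

We return to arbitrary arms satisfying Assumption \ref{assump}. The speed at which a tie for the largest index is broken is
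\[
\Delta_\lambda(\x):=\max_{j\in\A_\lambda(\x)}\dot G^j_\lambda(x_j)-\min_{j\in\A_\lambda(\x)}\dot G^j_\lambda(x_j)\geq0.
\]
An envelope argument, in the spirit of \cite{MS}, relates it to the kinks of the value.

\begin{proposition}\label{prop_kink}
For each $\x$, the function $\lambda\mapsto v_\lambda(\x)$ has finite right and left derivatives $\dot v_{\lambda+}(\x)$ and $\dot v_{\lambda-}(\x)$ at every $\lambda>0$, and
\[
q\big(\dot v_{\lambda+}(\x)-\dot v_{\lambda-}(\x)\big)=\E\big[\Delta_\lambda(Z^1_\lambda,\ldots,Z^J_\lambda)\big]\geq(q/p)^J\Delta_\lambda(\x).
\]
\end{proposition}

\begin{proof}
Let $\Theta(\lambda,s):=\E[\max_jG^j_\lambda(Z^j_s)]$ and fix $\lambda_0>0$. By Lemma \ref{lem_value},
\begin{equation}\label{split}
q\big(v_\lambda(\x)-v_{\lambda_0}(\x)\big)=\big[\Theta(\lambda,\lambda)-\Theta(\lambda,\lambda_0)\big]+\big[\Theta(\lambda,\lambda_0)-\Theta(\lambda_0,\lambda_0)\big].
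\end{equation}

We first show that the first bracket is differentiable at $\lambda_0$. For $\gamma\in\R$, set $L_j(\lambda,\gamma):=\infty$ if $G^j_\lambda(x_j)<\gamma$, and otherwise
\[
L_j(\lambda,\gamma):=\int_0^{\ee_q}1_{\{G^j_\lambda(x_j+X^j(t))<\gamma\}}\diff t.
\]
Conditioning on the path and on $\ee_q$ gives
\[
P_j(\lambda,s,\gamma):=\p\big(G^j_\lambda(Z^j_s)<\gamma\big)=1-\E\big[e^{-sL_j(\lambda,\gamma)}\big].
\]
The first bracket therefore equals
\[
-\int_\R\int_{\lambda_0}^\lambda\frac{\partial}{\partial s}\prod_jP_j(\lambda,s,\gamma)\,\diff s\,\diff\gamma.
\]
The inequality $ae^{-a}\leq1-e^{-a}$ gives $0\leq s\,\partial_sP_j\leq P_j$. For $\lambda,s\geq\lambda_0/2$, the integrand is thus bounded by
\[
\frac{2J}{\lambda_0}\,\p\big(G^1_{\lambda_0/2}(Z^1)<\gamma\big)\,1_{\{\gamma\leq\max_jG^j_\infty(x_j)\}},
\]
which is integrable in $\gamma$. Exclude the countably many $\gamma$ that, for some $j$, equal $G^j_{\lambda_0}(x_j)$ or are atoms of the law of $G^j_{\lambda_0}(x_j+X^j(\ee_q))$. For all other $\gamma$, we have $L_j(\lambda,\gamma)\to L_j(\lambda_0,\gamma)$ a.s.\ as $\lambda\to\lambda_0$. The integrand is then continuous in $(\lambda,s)$ at $(\lambda_0,\lambda_0)$. Dominated convergence gives the required differentiability.

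Now consider the second bracket in \eqref{split}. By concavity of the indices in $\lambda$, the difference quotients of $\max_jG^j_\lambda(Z^j_{\lambda_0})$ on $[\lambda_0/2,\infty)$ are bounded by the integrable variable
\[
\frac4{\lambda_0}\sum_j\big(G^j_\infty-G^j_{\lambda_0/4}\big)(Z^j_{\lambda_0}).
\]
The right and left derivatives of this maximum at $\lambda_0$ are, respectively, the largest and smallest values of $\dot G^j_{\lambda_0}(Z^j_{\lambda_0})$ among the maximizing arms. Dominated convergence proves the equality in the statement. The inequality follows from $\p(Z^j_\lambda=x_j)\geq\p(\ee_q<T_1)=q/p$.
\end{proof}

\subsection{Characterization of diminishing returns}

\begin{theorem}\label{thm_main}
Under Assumption \ref{assump}, the following are equivalent.
\begin{enumerate}
\item The index policy is rate-independent.
\item For every $\x\in\R^J$, the function $\lambda\mapsto v_\lambda(\x)$ is concave on $(0,\infty)$.
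\item There is a nonempty open interval on which $\lambda\mapsto v_\lambda(\x)$ is concave for every $\x\in\R^J$.
\item There is a nonempty open interval on which $\lambda\mapsto v_\lambda(\x)$ is differentiable for every $\x\in\R^J$.
\end{enumerate}
If $J=2$, they are also equivalent to:
\begin{enumerate}
\item[(5)] For every $\x\in\R^2$, the derivative $\lambda\mapsto\dot v_\lambda(\x)$ exists and is completely monotone on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem_common} and Proposition \ref{prop_convex}, (1) implies (2), and it implies (5) when $J=2$. Clearly (5) implies (2), and (2) implies (3). Proposition \ref{prop_kink} gives $\dot v_{\lambda+}\geq\dot v_{\lambda-}$, while concavity gives the opposite inequality. Hence (3) implies (4).

Assume (4) on an interval $\Lambda$. For $\lambda\in\Lambda$ and $\gamma\in\I$, apply Proposition \ref{prop_kink} at the state where all $J$ indices equal $\gamma$. It shows that
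\[
H(\lambda,\gamma):=\dot G^j_\lambda\big((G^j_\lambda)^{-1}(\gamma)\big)
\]
does not depend on $j$.

The function $H$ satisfies a one-sided Lipschitz condition. Indeed, for any arm and $y<y'$, Lemma \ref{lem_factor}(1) shows that $(G_\lambda(y')-G_\lambda(y))/k(p)$ is nonincreasing in $\lambda$. Since $k$ is positive and concave, $k'(p)/k(p)\leq1/p\leq1/q$. Therefore
\begin{equation}\label{Lip}
H(\lambda,\gamma')-H(\lambda,\gamma)\leq(\gamma'-\gamma)/q,\qquad\gamma<\gamma'.
\end{equation}

Fix $\lambda_0\in\Lambda$ and a state $\x$ with $\A_{\lambda_0}(\x)=\J$. Near $\lambda_0$, the functions $\gamma_j(\lambda):=G^j_\lambda(x_j)$ take values in $\I$ and solve $\dot\gamma_j=H(\lambda,\gamma_j)$. By \eqref{Lip},
\[
\frac{\diff}{\diff\lambda}(\gamma_i-\gamma_j)^2\leq\frac2q(\gamma_i-\gamma_j)^2.
\]
Gronwall's inequality shows that the $\gamma_j$ coincide on a right neighborhood of $\lambda_0$. Being real analytic, they coincide on $(0,\infty)$. This is condition (2) of Lemma \ref{lem_common}, so the index policy is rate-independent.
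\end{proof}

We say that the arms are \emph{affine copies} of each other if, for each $j$, there are $a_j>0$ and $b_j\in\R$ such that $X^j$ has the law of $a_jX^1$ and $r^j(a_jx+b_j)=r^1(x)$ for all $x$. In this case $G^j_\lambda(a_jx+b_j)=G^1_\lambda(x)$. The index policy then selects an arm with the largest $(x_j-b_j)/a_j$, whatever the rate. We obtain the following.

\begin{corollary}\label{cor_identical}
If the arms are identical, or more generally affine copies of each other, then $v_\lambda(\x)$ is concave in $\lambda$ for every $\x$. If in addition $J=2$, its derivative is completely monotone.
\end{corollary}

\begin{remark}
Suppose that $\lambda$ is chosen at time zero and that each later decision opportunity costs $C$. The net value is $v_\lambda(\x)-C\lambda/q$. Under the conditions of Theorem \ref{thm_main}, every stationary point is a global maximum. When they fail, there is a dense set of rates each of which is a convex kink for some initial state. At that state, such a rate is not optimal for any price $C$.
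\end{remark}

\section{Explicit criteria and examples}\label{sec_explicit}

\subsection{Arms with diminishing returns}

We now prove a converse of Corollary \ref{cor_identical}. We call $X$ \emph{spectrally positive} if it has no negative jumps and is not nondecreasing; a pure negative drift is allowed. In this case, let $\psi(\theta):=\log\E[e^{-\theta X(1)}]$ and let $\Phi$ be its right inverse. Then $-\underline X(\ee_p)$ is exponential with rate $\Phi(p)$; see \cite[Chapter VII]{Be}.

We shall also use a theorem of Kwa\'snicki \cite[Section 1]{Kw}: a \lev process $X$ with $\p(X(1)>0)>0$ is determined in law by the distributions of $\overline X(t)$, $t>0$.

\begin{theorem}\label{thm_rigid}
In addition to Assumption \ref{assump}, suppose that one of the following holds.
\begin{enumerate}[(A)]
\item All $X^j$ are spectrally positive.
\item At least one $X^j$ has unbounded variation, and every $r^j$ is bounded and has a bounded, continuous, strictly positive derivative.
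\end{enumerate}
Then $v_\lambda(\x)$ is concave in $\lambda$ for every $\x$ if and only if the arms are affine copies of each other.
\end{theorem}

\begin{proof}
Sufficiency is Corollary \ref{cor_identical}. Conversely, assume concavity. In case (B), label the arms so that $X^1$ has unbounded variation. In both cases $X^1$ is not nondecreasing. Fix $j$. By Theorem \ref{thm_main} and Lemma \ref{lem_common}, there is an increasing homeomorphism $\phi$ of $\R$ such that
\begin{equation}\label{conj}
G^1_\lambda=G^j_\lambda\circ\phi,\qquad\lambda\in[0,\infty].
\end{equation}

It suffices to show that $\phi(x)=ax+b$ and that $X^j$ has the law of $aX^1$. Indeed, \eqref{conj} with $\lambda=0$ then says that $f:=r^1-r^j\circ\phi$ satisfies $\E[f(x+X^1(\ee_q))]=0$ for all $x$. By the resolvent equation, the same holds with any $p>q$ in place of $q$. For each of the two rewards, $r(x+X^1(\ee_p))$ lies between $r(x+\underline X^1(\ee_p))$ and $r(x+\overline X^1(\ee_p))$. The expectations of both bounds tend to $r(x)$ as $p\to\infty$, so $f=0$.

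\underline{Case (A)}. By \eqref{index}, each arm satisfies
\[
G_\lambda(x)=\Phi(p)\int_{-\infty}^xe^{-\Phi(p)(x-y)}G_\infty(y)\diff y,\qquad G_\lambda'=\Phi(p)(G_\infty-G_\lambda)>0.
\]
Hence $\phi$ is continuously differentiable, and \eqref{conj} gives $\phi'(x)=\Phi_1(p)/\Phi_j(p)$ for all $x$ and all $p>q$. Both sides must equal a constant $a>0$. It follows that $\psi_j(\theta)=\psi_1(a\theta)$ for all large $\theta$, so $X^j$ has the law of $aX^1$.

\underline{Case (B)}. Put $\mu_i(p):=\E[|\underline X^i(\ee_p)|\wedge1]$. We first show that $p\mu_1(p)\to\infty$ as $p\to\infty$. If $t^{-1}\E[X^1(t)^-\wedge1]$ were bounded along a sequence $t_n\downarrow0$, Fatou's lemma would give
\[
\liminf_{n\to\infty}\sum_{1\leq l\leq1/t_n}\Big(\big(X^1(lt_n)-X^1((l-1)t_n)\big)^-\wedge1\Big)<\infty\quad\text{a.s.}
\]
The paths are bounded and right-continuous on $[0,1]$, so this would force bounded variation. Hence $t^{-1}\E[X^1(t)^-\wedge1]\to\infty$ as $t\downarrow0$. By Fatou's lemma again,
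\[
p\mu_1(p)\geq\int_0^\infty e^{-s}\,p\,\E[X^1(s/p)^-\wedge1]\,\diff s\longrightarrow\infty.
\]

Each $G^i_\infty$ is bounded and has a bounded, continuous, strictly positive derivative. Also, for each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $\p(\underline X^i(t)<-\varepsilon)\leq C_\varepsilon t$ for all $t$; see \cite{Pruitt}. Thus $\p(\underline X^i(\ee_p)<-\varepsilon)\leq C_\varepsilon/p$. Split the expectation in \eqref{index} according to this event, and let first $p\to\infty$ and then $\varepsilon\downarrow0$. For any arm with $p\mu_i(p)\to\infty$, this gives
\begin{equation}\label{asymp}
\lim_{\lambda\to\infty}\frac{G^i_\infty(x)-G^i_\lambda(x)}{\mu_i(p)}=(G^i_\infty)'(x),\qquad x\in\R.
\end{equation}
This applies to arm $1$. Since $G^j_\infty$ is bounded and Lipschitz, $G^j_\infty-G^j_\lambda$ is at most a constant times $\mu_j(p)$. By \eqref{conj}, we get $p\mu_j(p)\to\infty$, so \eqref{asymp} applies to arm $j$ as well. Consequently,
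\[
\phi'(x)=\frac{(G^1_\infty)'(x)}{(G^j_\infty)'(\phi(x))}=\lim_{p\to\infty}\frac{\mu_j(p)}{\mu_1(p)},
\]
and $\phi$ is affine.

After an affine change of the state of arm $j$, we may assume that $\phi$ is the identity. By \eqref{index} and \eqref{conj}, the laws of $-\underline X^1(\ee_p)$ and $-\underline X^j(\ee_p)$ have the same convolution with the finite nonzero measure $\diff G^1_\infty$. Their characteristic functions therefore agree near zero. Both extend analytically to the upper half-plane, so by Schwarz reflection they agree everywhere. As this holds for all $p>q$, Laplace inversion and right-continuity show that $\underline X^1(t)$ and $\underline X^j(t)$ have the same law for every $t$. Kwa\'snicki's theorem, applied to $-X^1$ and $-X^j$, completes the proof.
\end{proof}

Linear rewards lead to a different criterion.

\begin{proposition}\label{prop_linear}
Suppose that $r^j(x)=x$ and $\E|X^j(1)|<\infty$ for all $j$. Then $v_\lambda(\x)$ is concave in $\lambda$ for every $\x$ if and only if, for every $t>0$, the number $\E[X^j(t)^-]$ does not depend on $j$.
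\end{proposition}

\begin{proof}
By \eqref{index} and Spitzer's identity for the mean of the infimum,
\[
G^j_\lambda\circ(G^j_\infty)^{-1}(\gamma)=\gamma+\E[\underline X^j(\ee_p)]=\gamma-\int_0^\infty e^{-pt}\,\E[X^j(t)^-]\,\frac{\diff t}t.
\]
The claim follows from Theorem \ref{thm_main}, Lemma \ref{lem_common} and uniqueness of Laplace transforms.
\end{proof}

\begin{remark}
Neither boundedness of the rewards nor unbounded variation can be dropped from condition (B).
\begin{enumerate}
\item If $X$ has mean zero, then $\E[X(t)^-]=\E[X(t)^+]$. With linear rewards, two arms distributed as $X$ and $-X$ therefore have diminishing returns. This includes a centered spectrally negative jump diffusion and its dual, which are not affine copies.
\item Let $X^1$ and $X^2$ be copies of an integer-valued compound Poisson process. Let $\phi(x):=x+\frac1{10}\sin(2\pi x)$, $r^2:=\arctan$ and $r^1:=r^2\circ\phi$. Since $\phi$ commutes with integer shifts, \eqref{conj} holds with $j=2$. The index policy is rate-independent, although the arms are not affine copies.
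\end{enumerate}
\end{remark}

\subsection{Three or more arms}

Condition (5) of Theorem \ref{thm_main} does not extend to $J\geq3$. It can fail already at the third derivative of the value.

\begin{proposition}\label{prop_three}
For each $J\geq3$, there are $J$ identical arms, driven by Brownian motions with drift, for which $\lambda\mapsto\dot v_\lambda(\mathbf0)$ is not convex.
\end{proposition}

\begin{proof}
Take $X(t)=-t+\sigma W(t)$, where $W$ is a standard Brownian motion. Take $r(x)=e^{\alpha\Phi(q)x}$ with $\alpha>0$. For fixed $\alpha$, Assumption \ref{assump} holds for all small $\sigma\geq0$. Put $s:=\Phi(p)/\Phi(q)$. By \eqref{index} and \eqref{decomp},
\[
G_\lambda(x)=G_\infty(0)\,\frac s{s+\alpha}\,r(x),\qquad\p(\underline M_\lambda<-h)=(1-1/s)\,e^{-\Phi(q)h},\quad h\geq0.
\]
Lemma \ref{lem_value} gives
\[
qv_\lambda(\mathbf0)=G_\infty(0)\,\frac s{s+\alpha}\Big(1-\frac\alpha{\alpha+J}(1-1/s)^J\Big)=\frac{G_\infty(0)}{\alpha+J}\Big(J-\frac{\alpha}{s+\alpha}\,\chi(s)\Big),
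\]
where $\chi(s):=J-s+s(1-1/s)^J$. We have $\chi''(s)=J(J-1)(s-1)^{J-2}s^{-J-1}$, so $\chi'''>0$ on the nonempty interval $(1,(J+1)/3)$.

Fix $s_0$ in this interval. For large $\alpha$, the third derivative of $\alpha\chi(s)/(s+\alpha)$ is positive at $s_0$. If $\sigma=0$, then $s=p/q$, so the third derivative of $v_\lambda(\mathbf0)$ is negative at $\lambda=q(s_0-1)$. This persists for small $\sigma>0$, because $\Phi(p)=2p/(1+\sqrt{1+2\sigma^2p})$ is jointly smooth in $(p,\sigma)$.
\end{proof}

\subsection{Reversals of the ranking}

When the index policy depends on the rate, concavity can fail infinitely often at a single state.

\begin{proposition}\label{prop_reversal}
Let $J=2$.
\begin{enumerate}
\item If the rewards are bounded, then for each $\x$ the set $\mathcal N:=\{\lambda>0:G^1_\lambda(x_1)=G^2_\lambda(x_2)\}$ either equals $(0,\infty)$ or satisfies $\sum_{\lambda\in\mathcal N}(q+\lambda)^{-1}<\infty$.
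\item For every $\mathcal N\subset(0,\infty)$ with $\sum_{\lambda\in\mathcal N}(q+\lambda)^{-1}<\infty$, there are two arms with bounded rewards whose ranking at $\x=\mathbf0$ reverses exactly at the points of $\mathcal N$. The value $v_\lambda(\mathbf0)$ has a convex kink at each of them.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By \eqref{index_CM}, the difference of the indices extends to a bounded analytic function on $\{\operatorname{Re}p>0\}$. Unless it vanishes identically, its zeros satisfy the Blaschke condition \cite[Chapter II]{Garnett}. For real zeros $p>q$, this is the stated summability.

(2) The product
\[
\beta(z):=\prod_{\lambda\in\mathcal N}\frac{q+\lambda-z}{q+\lambda+z+2}
\]
is a Blaschke product on $\{\operatorname{Re}z>-1\}$, with simple zeros exactly at $q+\mathcal N$. Define
\[
f(t):=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=-1/2}\frac{e^{zt}\beta(z)}{(z+2)^3}\,\diff z,\qquad t\in\R.
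\]
This function is real and continuously differentiable, and $|f(t)|+|f'(t)|\leq Ce^{-t/2}$. Moving the contour to the right shows that $f=0$ on $(-\infty,0]$. Its Laplace transform is $\beta(z)/(z+2)^3$.

Let $X^1(t)=X^2(t)=-t$, $r^1(x):=\arctan x$ and $r^2(x):=\arctan x+\varepsilon f(-x)$. For small $\varepsilon>0$, Assumption \ref{assump} holds. Since $G^j_\lambda(0)=\E[r^j(-\ee_p)]$,
\[
G^2_\lambda(0)-G^1_\lambda(0)=\varepsilon\,p\,\beta(p)/(p+2)^3.
\]
Its zeros in $\lambda>0$ are the points of $\mathcal N$, and they are simple. Proposition \ref{prop_kink} gives a convex kink at each.
\end{proof}

\section{Concluding remarks}\label{sec_conclusion}

For the running-reward model of \cite{PY}, we have shown that the returns to the decision rate diminish at every state exactly when the index policy does not depend on that rate. For two arms the marginal value is then completely monotone, and Proposition \ref{prop_three} shows that this is special to two arms. Three questions remain open.

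First, Theorem \ref{thm_main} holds for all \lev arms, but we have expressed its condition through the dynamics and rewards only in Theorem \ref{thm_rigid} and Proposition \ref{prop_linear}. A full classification would have to include both the lattice examples and the examples with linear rewards.

Second, our necessity result concerns concavity at all states at once. For dissimilar arms, it would be useful to describe the individual states at which the value is still concave.

Third, the index is known for diffusions and for reflected spectrally negative \lev processes \cite{NPYZ}. Our proof uses spatial homogeneity through \eqref{decomp}, and we do not know whether Theorem \ref{thm_main} extends to those arms.

\end{document}
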